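\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\MSPE}{\mathrm{MSPE}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\begin{document}
\title{Sharp Growth Conditions for the Asymptotic Optimality of Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Zhang, Wang and Zhang (2022) prove that the synthetic control (SC) estimator with bounded, possibly negative weights is asymptotically as accurate as the best weighted average of the control units. When the best attainable risk is of constant order, their theorem allows $J=o(T_0^{1/4})$ control units for $T_0$ pretreatment periods. We determine how far this range can be extended. No weights computed from pretreatment data alone can extend it. If the weights may use the posttreatment outcomes of the controls, and the number $T_1$ of posttreatment periods is of order $T_0$, the sharp condition is $J=o(T_0^{1/2})$. If the shocks have a time-invariant distribution, the original SC weights with winsorized predictions attain the optimal risk when $J\log J=o(T_0)$ under $\alpha$-mixing, and under the sharp condition $J=o(T_0)$ under $\beta$-mixing. For stationary panels mixing can be dropped, and the sharp condition is $T_1J\log J=o(T_0)$. A version with an intercept covers unit roots and linear trends. No result restricts the contemporaneous dependence between units.
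\end{abstract}

\section{Introduction}

The synthetic control method (SCM) of \citet{AG} and \citet{ADH} predicts the untreated outcome of a treated unit by a weighted average of $J$ control units, with weights fitted on $T_0$ pretreatment periods. In applications the fit is rarely perfect, and $J$ is often not much smaller than $T_0$. \citet{FP} and \citet{Ferman} study the bias of the method in these circumstances.

\citet{ZWZ}, henceforth ZWZ, study its mean squared prediction error (MSPE). They allow bounded negative weights, and their Theorem~2 shows that the SC estimator asymptotically attains the lowest risk $\xi$ of any admissible weighted average. The theorem requires
\begin{equation}\label{eq:old}
J^2/\sqrt{T_0}=o(\xi).
\end{equation}
For $\xi$ of constant order this means $J=o(T_0^{1/4})$, so that 30 controls call for a history much longer than $30^4$ periods. The same condition appears in the recent extension by \citet{ZGZ}. Larger donor pools have been handled under additional structure. \citet{Hirshberg} assumes sub-Gaussian shocks that are independent over time or across units. \citet{Chen} bounds the regret by $O(J\log T)$ over $T$ periods for bounded outcomes and nonnegative weights, which gives a guarantee on average over treatment dates.

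In this paper we find the conditions that replace \eqref{eq:old}. Table~\ref{tab} summarizes them.

\begin{table}[h]
\centering\small
\begin{tabular}{lllc}
\toprule
Setting & Sufficient & Necessary & Theorem\\
\midrule
Weights from pretreatment data only & $J=o(T_0^{1/4})$ (ZWZ) & same & \ref{th:1}\\
Stable second moments, $T_1\asymp T_0$ & $J=o(T_0^{1/2})$ & same & \ref{th:2}\\
Time-invariant shock law, $\alpha$-mixing & $J\log J=o(T_0)$ & $J=o(T_0)$ & \ref{th:3}\\
Time-invariant shock law, $\beta$-mixing & $J=o(T_0)$ & same & \ref{th:3}\\
Stationary panel, no mixing & $T_1J\log J=o(T_0)$ & same & \ref{th:4}\\
\bottomrule
\end{tabular}
\caption{Growth conditions when $\xi\asymp1$ and negative weights are allowed. Rows 3 and 4 concern the risk function evaluated at the estimated weight.}\label{tab}
\end{table}

First, we show that \eqref{eq:old} cannot be weakened for any weights fitted on pretreatment data. A rare shock to the controls may be absent from the pretreatment sample and then be amplified by the weights. However, the controls are also observed after treatment, so an estimator can react to such a shock. A change in the SC criterion replaces $J^2$ by $J$ in \eqref{eq:old} when $T_1\asymp T_0$, with no new assumption, and no estimator can do better.

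Second, we reach nearly as many controls as periods in the factor model of ZWZ, provided the shocks have a time-invariant distribution. The SC weights are unchanged and only the predictions are winsorized. The main step is to show that, under $\alpha$-mixing, the in-sample fit bounds the truncated risk simultaneously for all weights, whatever the joint distribution of the units.

Finally, for stationary panels we remove mixing altogether and find the exact condition, including its logarithm and its dependence on $T_1$ and $\xi$.

The analysis draws on distribution-free regression. For i.i.d.\ data, \citet{Shamir} shows that linear predictors can fail because of rare covariate values, and Theorem~\ref{th:1} adapts this idea. Truncated least squares is a known remedy, with excess risk of order $J/T_0$ for i.i.d.\ data when the response has a bounded conditional second moment \citep{GKKW,MVZ}. Distribution-free bounds extend to $\beta$-mixing data by coupling \citep[see][]{BG}, and our $\beta$-mixing case uses this standard device. Coupling is unavailable under $\alpha$-mixing in growing dimension, where \citet{BrG} impose small-ball and eigenvalue conditions. To our knowledge, the $\alpha$-mixing bound without such conditions is new, as are the sharp conditions in Theorems~\ref{th:2} and~\ref{th:4}. Other borrowed ideas are credited where they are used.

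Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Model framework}\label{sec:model}

Unit $0$ is treated and units $1,\dots,J$ are controls, with $J\ge2$. The pre- and posttreatment periods are $\cT_0=\{-T_0+1,\dots,0\}$ and $\cT_1=\{1,\dots,T_1\}$, and $T=T_0+T_1$. We write $y_{i,t}$ for the untreated outcome, which has a finite second moment and is observed unless $i=0$ and $t\in\cT_1$. As in ZWZ, the weight set is
\[
\cH=\Big\{w\in[-C_L,C_U]^J:\ \sum_{j=1}^Jw_j=1\Big\},\qquad C_L\ge0,\quad C_U\ge1 .
\]
Let $C_H=\max(C_L,C_U)$, let $w^0\in\cH$ be the vector of equal weights, and let $\bar y_t=J^{-1}\sum_{j\ge1}y_{j,t}$. Define
\[
e_t=(y_{0,t}-y_{j,t})_{j=1}^J,\qquad u_t=y_{0,t}-\bar y_t,\qquad x_t=(y_{j,t}-\bar y_t)_{j=1}^J .
\]
The prediction error of $w\in\cH$ at time $t$ is $w^\top e_t=u_t-w^\top x_t$. For $k=0,1$ put
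\[
L_{T_k}(w)=\frac1{T_k}\sum_{t\in\cT_k}(w^\top e_t)^2,\qquad R_{T_k}(w)=\E L_{T_k}(w),\qquad \xi_{T_k}=\inf_{w\in\cH}R_{T_k}(w).
\]
The SC weight $\wh w$ is a measurable minimizer of $L_{T_0}$ on $\cH$. We omit the optional covariate-matching term from the criterion; covariates may still enter the outcomes.

An \emph{estimator} is any rule that produces predictions $\wh y_t$, $t\in\cT_1$, from the pretreatment panel and the posttreatment outcomes of the controls. Its $\MSPE=T_1^{-1}\sum_{t\in\cT_1}(y_{0,t}-\wh y_t)^2$ is also the mean squared error of the implied treatment effects. We assume $\xi_{T_1}>0$ and call the estimator \emph{asymptotically optimal} if
\begin{equation}\label{eq:opt}
\limsup\ \E(\MSPE)/\xi_{T_1}\le1 .
\end{equation}
The statement is one-sided because weights that use posttreatment data can outperform every fixed weight. ZWZ prove three forms of optimality. These are $R_{T_1}(\wh w)/\xi_{T_1}\to_p1$ and, for $T_1\asymp T_0$, both $L_{T_1}(\wh w)/\inf_\cH L_{T_1}\to_p1$ and \eqref{eq:opt}. The last is obtained under an additional uniform integrability assumption, which we do not need.

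Limits are taken as $T_0\to\infty$. The distribution of the panel, $J$ and $T_1$ may depend on $T_0$. The letter $C$ denotes constants that depend only on $C_L$, $C_U$ and the constants in the conditions in force.

\section{Theoretical results}\label{sec:results}

All our lower bounds assume $C_L>0$ and have the same form. We call $r=r(J,T_0,T_1)$ a \emph{barrier} for a class of estimators on a class of panels if the following holds. For all $J,T_0\ge2$, $T_1\ge1$ and $0<\sigma^2\le\min(1,r)$, and for each estimator in the class, some mean-zero panel in the class satisfies
\begin{equation}\label{eq:barrier}
\max_{i,t}\E y_{i,t}^4\le C,\qquad \sigma^2\le\xi_{T_1}\le3\sigma^2,\qquad \E(\MSPE)\ge1.02\,\xi_{T_1}.
\end{equation}
Here $C$ depends only on $C_L$. Since outcomes can be rescaled, $r=o(\xi_{T_1})$ is then necessary for a guarantee of optimality over the panels in the class with bounded fourth moments.

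\subsection{Weights based on pretreatment data}

\begin{theorem}\label{th:1}
The rate $J^2/\sqrt{T_0}$ is a barrier on i.i.d.\ panels for the estimators $\wh y_t=\sum_jw_jy_{j,t}$ in which $w\in\cH$ is a function of the pretreatment data. The panel in \eqref{eq:barrier} can be chosen so that also $\Pr\{R_{T_1}(w)\ge\frac{17}{16}\xi_{T_1}\}\ge\frac13$.
\end{theorem}

When $\sigma$ is bounded away from zero, these panels satisfy the conditions of Theorem~2 of ZWZ other than \eqref{eq:old}. To go beyond \eqref{eq:old} without restricting the joint distribution of the units, one must therefore let the weights depend on the posttreatment controls.

\subsection{Asymptotic optimality under stable second moments}

Let $\wh S_k=T_k^{-1}\sum_{t\in\cT_k}e_te_t^\top$ and $S_k=\E\wh S_k$.

\begin{condition}\label{c:lln}
$\E|(\wh S_k-S_k)_{ij}|\le CT_k^{-1/2}$ for all $i,j$ and $k=0,1$.
\end{condition}

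\begin{condition}\label{c:stab}
$S_1-S_0=\Delta+\Delta'$ for symmetric matrices with $\max_{i,j}|\Delta_{ij}|\le CT_0^{-1/2}$ and $\sup_{w\in\cH}|w^\top\Delta'w|=o(\xi_{T_1})$.
\end{condition}

These conditions state the assumptions of ZWZ in the form in which their proof uses them. Condition~\ref{c:lln} holds if the products $e_{i,t}e_{j,t}$ have uniformly summable autocovariances, which is the role of their Conditions 7 and 8. In Condition~\ref{c:stab}, $\Delta$ comes from the factors and $\Delta'$ from the shocks, as in their Conditions 2--5. They write $\xi_{T_0}$ for $\xi_{T_1}$, and the two are asymptotically equivalent under \eqref{eq:old}.

The quadratic part of $L_{T_1}$ involves only the controls, so it need not be estimated. Define
\begin{equation}\label{eq:check}
\check w\in\arg\min_{w\in\cH}\Big\{\frac1{T_1}\sum_{t\in\cT_1}(w^\top x_t)^2-\frac2{T_0}\sum_{t\in\cT_0}u_t\,w^\top x_t\Big\}.
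\end{equation}
The same substitution underlies the transductive lasso \citep[see][]{BDGP}.

\begin{theorem}\label{th:2}
(i) Under Conditions~\ref{c:lln} and~\ref{c:stab},
\[
\E\Big\{L_{T_1}(\check w)-\inf_{w\in\cH}L_{T_1}(w)\Big\}\le\frac{CJ}{\sqrt{\min(T_0,T_1)}}+o(\xi_{T_1}).
\]
In particular, $\check w$ is asymptotically optimal if $T_1\asymp T_0$ and $J/\sqrt{T_0}=o(\xi_{T_1})$.

(ii) The rate $J/\sqrt T$ is a barrier for all estimators on serially independent panels whose second moments do not depend on $t$.
\end{theorem}

Part (i) gains a factor $J$ over \eqref{eq:old}, and it compares $\check w$ with the best weight in hindsight. The panels in part (ii) satisfy Conditions~\ref{c:lln} and~\ref{c:stab}, so the new condition is sharp. A further gain requires stability of more than second moments.

\subsection{Asymptotic optimality with nearly as many controls as periods}

\begin{condition}\label{c:factor}
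$e_t=\Pi\lambda_t+\varepsilon_t$, where $\Pi$ and $\lambda_t\in\R^F$ are nonrandom, $F$ is fixed, and the first coordinate of $\lambda_t$ is one. The distribution of $\varepsilon_t$ does not depend on $t$. The matrices $\Omega_k=T_k^{-1}\sum_{t\in\cT_k}\lambda_t\lambda_t^\top$ satisfy $(1-\gamma)\Omega_0\preceq\Omega_1\preceq(1+\gamma)\Omega_0$ with $\gamma<1$ and $\gamma\to0$.
\end{condition}

This is the factor model of ZWZ, with unit effects and covariates absorbed into $\Pi\lambda_t$. Time effects cancel from $e_t$. The time-invariant law of $\varepsilon_t$ is an added requirement, which Theorem~\ref{th:2}(ii) shows cannot simply be dropped. On the other hand, $\gamma$ may vanish at any rate.

Let $\alpha(k)$ and $\beta(k)$ be the suprema over $s$ of the $\alpha$- and $\beta$-mixing coefficients between $(\varepsilon_t)_{t\le s}$ and $(\varepsilon_t)_{t\ge s+k}$.

\begin{condition}\label{c:mix}
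One of the following holds.

(a) $\sum_{k\ge1}\alpha(k)\le C$ and $J\log J=o(T_0)$. In this case set $\delta=(J\log J/T_0)^{1/8}$.

(b) $\beta(k)\to0$ as $k\to\infty$ uniformly in $T_0$, $J=o(T_0)$, and $T_0^{-1}\sum_{t\in\cT_0}(b^\top\lambda_t)^4\le C(b^\top\Omega_0b)^2$ for all $b$. In this case set $\delta=\inf_{\tau\in\mathbb N}\{(\tau J/T_0)^{1/2}+\beta(\tau)\}^{1/2}$.
\end{condition}

In both cases $\delta\to0$. The $\alpha$- and $\phi$-mixing rates in Condition~7 of ZWZ, imposed on the vector of shocks, imply the mixing requirements of (a) and (b), respectively. Case (a) matters when $J$ is large. For independent units the maximal correlation coefficient of the vector, which bounds $\alpha(k)$, is the largest of those of the units, whereas $\beta(k)$ typically grows with $J$ \citep{Bradley}.

\begin{condition}\label{c:mom}
$T_1^{-1}\sum_{t\in\cT_1}\E e_{j,t}^4\le C$ for every $j$.
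\end{condition}

Let $\clip_M$ be the projection onto $[-M,M]$. The \emph{winsorized} prediction of a weight $w$ is $\bar y_t+\clip_M(w^\top x_t)$. It is a weighted average of the controls, with a weight on the segment from $w^0$ to $w$ and hence in $\cH$. Let $\wt L_{T_1}(w)$ be its MSPE. For nonrandom $w$ define
\[
\wt R_{T_1}(w)=\E\wt L_{T_1}(w),\qquad R^B_{T_1}(w)=\frac1{T_1}\sum_{t\in\cT_1}\E\min\{(w^\top e_t)^2,B\}.
\]

\begin{theorem}\label{th:3}
(i) Under Conditions~\ref{c:factor} and~\ref{c:mix}, for every $B>0$,
\[
\E R^B_{T_1}(\wh w)\le\frac{1+\gamma}{1-\gamma}\,\xi_{T_1}+CB\delta .
\]

(ii) If Condition~\ref{c:mom} also holds, then for every $M>0$,
\[
\E\wt R_{T_1}(\wh w)\le\frac{1+\gamma}{1-\gamma}\,\xi_{T_1}+C(M^2\delta+M^{-2}).
\]
The same bound holds for $\E\wt L_{T_1}(\wh w)$ with $\delta$ replaced by $\delta+\bar\beta$, where $\bar\beta=T_1^{-1}\sum_{t=1}^{T_1}\beta(t)$.

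(iii) The rate $\sqrt{J/T_0}$ is a barrier for all estimators on i.i.d.\ panels.
\end{theorem}

Suppose that $\xi_{T_1}$ is bounded away from zero, $M\to\infty$ and $M^2\delta\to0$. Part (ii) then gives $\limsup\E\wt R_{T_1}(\wh w)/\xi_{T_1}\le1$ for any $T_1$. This is the counterpart of the first form of optimality in ZWZ. If also $M^2\bar\beta\to0$, it gives \eqref{eq:opt}; in case (b) such an $M$ exists whenever $T_1\to\infty$. By part (iii), the condition $J=o(T_0)$ cannot be weakened.

Part (i) concerns the unmodified SC estimator and places no condition on the size of $\xi_{T_1}$. With $B=\xi_{T_1}\delta^{-1/2}$, it shows that the estimator is optimal once the loss is truncated at a diverging multiple of $\xi_{T_1}$. Its failure in Theorem~\ref{th:1} is thus due only to rare large errors, and winsorization removes these.

\subsection{Asymptotic optimality without mixing}

We now drop both the factor model and the mixing conditions.

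\subsubsection{Without an intercept}

\begin{condition}\label{c:stat}
The process $(e_t)$ is strictly stationary.
\end{condition}

Long memory, periodicity and nonergodicity are all allowed. Let $N=\lfloor T_0/T_1\rfloor+1$ and $\eta=T_1\sqrt{N/J}$. For $k=0,\dots,N-1$, let $w^{(k)}$ minimize over $\cH$
\begin{equation}\label{eq:window}
\eta\|w\|^2+\sum_{t=-kT_1+1}^{0}(u_t-w^\top x_t)^2+\sum_{t\in\cT_1}(w^\top x_t)^2,
\end{equation}
and put $\bar w=N^{-1}\sum_kw^{(k)}$. Each $w^{(k)}$ is a ridge SC weight for which the missing outcomes are imputed by $\bar y_t$. This is a constrained block version of the forecaster of \citet{Vovk} and \citet{AW}. Averaging over windows appears in \citet{PT}, and \citet{HJW} use it to turn cumulative bounds into risk bounds for stationary Markov chains.

\begin{theorem}\label{th:4}
(i) Under Conditions~\ref{c:mom} and~\ref{c:stat},
\[
\E L_{T_1}(\bar w)\le\xi_{T_1}+C\sqrt{\frac{T_1J\log J}{T_0}}.
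\]

(ii) The rate $\sqrt{T_1J\log J/T_0}$ is a barrier for all estimators on strictly stationary panels.
\end{theorem}

Hence $\sqrt{T_1J\log J/T_0}=o(\xi_{T_1})$ is necessary and sufficient over this class. For fixed $T_1$, it replaces $J^2$ in \eqref{eq:old} by $\sqrt{J\log J}$. It also gives \eqref{eq:opt}, which ZWZ obtain only for diverging $T_1$.

\subsubsection{With an intercept}

\begin{condition}\label{c:inc}
The process $(e_t-e_{t-1})$ is strictly stationary, and its coordinates have fourth moments at most $C$.
\end{condition}

This permits linear trends and unit roots, with cointegration of unknown rank. Now let $N=\lfloor T_0/T_1\rfloor$. For $k=1,\dots,N-1$, minimize
\[
\|w\|^2+\sum_{t=-kT_1+1}^{0}(u_t-w^\top x_t-d)^2+\sum_{t\in\cT_1}(u_0-w^\top x_t-d)^2
\]
over $(w,d)\in\cH\times\R$. Let $(\bar w,\bar d)$ be the average of the minimizers, and predict $y_{0,t}$ by $\sum_j\bar w_jy_{j,t}+\bar d$. Put $\wt\xi_{T_0}=\inf_{w\in\cH,d\in\R}T_0^{-1}\sum_{t\in\cT_0}\E(w^\top e_t-d)^2$.

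\begin{theorem}\label{th:5}
Under Condition~\ref{c:inc}, if $T_1$ is fixed and $J\le T_0$, this estimator satisfies
\[
\E(\MSPE)\le\{1+O(T_0^{-1})\}\,\wt\xi_{T_0}+O\big(\sqrt{J\log T_0/T_0}\big).
\]
\end{theorem}

If $w^\top e_t$ is covariance stationary, its pre- and posttreatment risks coincide. Up to the stated remainder, the estimator is therefore as accurate as the best cointegrating weight with the best intercept.

\section{Conclusion}\label{sec:conc}

The condition $J=o(T_0^{1/4})$ is the exact price of fixing possibly negative weights before the posttreatment controls are seen. Using those controls raises the limit to $o(T_0^{1/2})$ under stable second moments and a long posttreatment period, and to linear or nearly linear order under distributional stability.

Theorem~\ref{th:3} leaves three questions open. Under $\alpha$-mixing, a factor $\log J$ separates the sufficient and necessary conditions. The passage from the risk at $\wh w$ to \eqref{eq:opt} uses $\bar\beta$. The remainder in part (ii) does not match the barrier in part (iii) when $\xi_{T_1}\to0$. In addition, while our upper bounds include the simplex $C_L=0$, our lower bounds do not.

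\appendix
\numberwithin{equation}{section}
\section*{APPENDIX}

\section{Proof of Theorem~\ref{th:1}}\label{app:1}

The following setup is shared by all the lower bounds. Let $m=\lfloor J/2\rfloor\ge J/3$ and $c=\min(2C_L,1)$. Given $z_t\in\R^m$, define the controls by $y_{j,t}=z_{j,t}$ and $y_{m+j,t}=-z_{j,t}$ for $j\le m$, and set $y_{J,t}=0$ if $J$ is odd. Then $\sum_jw_jy_{j,t}=\theta^\top z_t$ with $\theta_j=w_j-w_{m+j}$. Every $\theta\in[-c,c]^m$ arises from a weight in $\cH$, namely the one with paired coordinates $1/J\pm\theta_j/2$.

Let $n_t\sim N(0,1)$, random signs $g_t,s_t$, and $b_t\sim\text{Bernoulli}(p)$ be mutually independent and i.i.d.\ over $t$. The \emph{reference panel} is
\[
y_{0,t}=\sigma(n_t+g_t),\qquad z_{j,t}=\frac{\sigma}{cm}\,g_t\quad(j\le m).
\]
Write $a=\sum_j\theta_j/(cm)$. Every $a\in[-1,1]$ is attainable. In the reference panel $R_{T_1}=\sigma^2\{1+(1-a)^2\}$ and $\xi_{T_1}=\sigma^2$.

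In the second panel, keep $y_{0,t}$, take $p=1/(2T_0)$, and let $z_{j,t}=\sigma(g_t+p^{-1/2}b_ts_t)/(cm)$. Then $\E z_{j,t}^4\le C\sigma^4T_0/J^4\le C$, and
\[
R_{T_1}=\sigma^2\{1+(1-a)^2+a^2\}=\sigma^2\{3/2+2(a-1/2)^2\},\qquad\xi_{T_1}=3\sigma^2/2.
\]
If $a\le3/4$, the ratio $R_{T_1}/\xi_{T_1}$ is at least $17/16$ in the reference panel. If $a>3/4$, it is at least $13/12$ in the second panel.

Suppose the estimator gives $a\le3/4$ with probability less than $1/3$ in the reference panel. In the second panel, $b_t=0$ throughout $\cT_0$ with probability at least $1/2$, and given this event the pretreatment data have the reference law. Hence $a>3/4$ with probability at least $1/3$ there. In one of the two panels, therefore, the ratio is at least $17/16$ with probability at least $1/3$. The ratio is never below one, and the weight is independent of the posttreatment data, so $\E(\MSPE)\ge(1+1/48)\xi_{T_1}$. \qed

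\medskip
In these panels, and in those of Theorem~\ref{th:2}(ii), conditioning on everything except $n_t$ gives $\mathrm{var}(e_{i,t}e_{j,t})\ge2\sigma^4$. This verifies the nondegeneracy part of Condition~8 of ZWZ when $\sigma$ is bounded away from zero. Their Conditions 1--5 and 7 hold with all factors and covariates equal to zero.

\section{Proof of Theorem~\ref{th:2}}

\emph{Part (i).} Since $u_t=w^{0\top}e_t$ and $w^\top x_t=(w^0-w)^\top e_t$, the difference between $L_{T_1}(w)$ and the criterion in \eqref{eq:check} equals $2w^{0\top}(\wh S_1-\wh S_0)w$ plus a term free of $w$. Hence
\[
L_{T_1}(\check w)-\inf_\cH L_{T_1}\le4\sup_{w\in\cH}|w^{0\top}(\wh S_1-\wh S_0)w|.
\]
Write $\wh S_1-\wh S_0=A+\Delta'$ with $A=(\wh S_1-S_1)-(\wh S_0-S_0)+\Delta$. Then
\[
\E\sup_{w\in\cH}|w^{0\top}Aw|\le\frac{C_H}J\sum_{i,j}\E|A_{ij}|\le\frac{CJ}{\sqrt{\min(T_0,T_1)}}.
\]
With $q(w)=w^\top\Delta'w$, we have $w^{0\top}\Delta'w=2q((w+w^0)/2)-q(w)/2-q(w^0)/2$. This is $o(\xi_{T_1})$ uniformly on the convex set $\cH$, which proves the bound. Optimality follows from $\E\inf_\cH L_{T_1}\le\xi_{T_1}$.

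\medskip\noindent
\emph{Part (ii).} Take $p=1/(4T)$, and let $\varsigma_t=1$ on $\cT_0$ and $\varsigma_t=-1$ on $\cT_1$. We compare the reference panel with
\[
y_{0,t}=\sigma\big[n_t+\varsigma_t\{g_t-(pJ)^{-1/2}b_ts_t\}\big],\qquad z_{j,t}=\frac\sigma{cm}\{g_t+(J/p)^{1/2}b_ts_t\}.
\]
Because $\sigma^4\le\min(1,4pJ^2)$, all fourth moments are at most $C$. For every $t$ we have $\E y_{0,t}z_{j,t}=0$ and $\E y_{0,t}^2=\sigma^2(2+1/J)$. The second moments are thus constant in $t$, and $\xi_{T_1}=\sigma^2(2+1/J)\le5\sigma^2/2$.

Let $\epsilon^2=T_1^{-1}\sum_{t\in\cT_1}\E(g_t-\wh y_t/\sigma)^2$ under the reference panel. There $\E(\MSPE)=(1+\epsilon^2)\xi_{T_1}$, so we are done if $\epsilon>1/4$. Suppose $\epsilon\le1/4$. In the second panel all $T$ variables $b_t$ vanish with probability at least $3/4$. Given this event, the observed data have the reference law, but $y_{0,t}=\sigma(n_t-g_t)$ on $\cT_1$. By the triangle inequality,
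\[
\E(\MSPE)\ge\tfrac34\sigma^2\{1+(2-\epsilon)^2\}\ge3\sigma^2\ge\tfrac65\xi_{T_1}.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{th:3}}

Put $n=T_0$ and $\bar\lambda=n^{-1}\sum_{t\in\cT_0}\lambda_t$. Orthonormalize the centered factors to write $\lambda_t-\bar\lambda=\Gamma f_t$ on $\cT_0$. Here $f_t$ is a linear function of $\lambda_t$ of dimension less than $F$, with $\sum_{t\in\cT_0}f_t=0$ and $n^{-1}\sum_{t\in\cT_0}f_tf_t^\top=I$. Let $\zeta_t=\Pi\bar\lambda+\varepsilon_t$, and let $\zeta$ have their common law. Define
\[
\ell(a,v)=\frac1n\sum_{t\in\cT_0}(a^\top f_t+v^\top\zeta_t)^2,\qquad
\Xi=\sup_{a,v}\Big[\E\min\{\|a\|^2+(v^\top\zeta)^2,1\}-\ell(a,v)\Big].
\]
The supremum is over all real vectors, and $0\le\Xi\le1$.

\begin{lemma}\label{lem:1}
Under Conditions~\ref{c:factor} and~\ref{c:mix}, $\E\Xi\le C\delta$.
\end{lemma}

\begin{proof}[Proof in case (a)]
We use Lemma~2.2 of \citet{DP}: if $X$ and $Y$ are bounded random vectors in a Hilbert space and their $\sigma$-fields have $\alpha$-mixing coefficient $\alpha$, then
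\begin{equation}\label{eq:DP}
|\E\langle X,Y\rangle-\langle\E X,\E Y\rangle|\le10\,\alpha\,\|X\|_\infty\|Y\|_\infty .
\end{equation}
Let $A=1+20\sum_k\alpha(k)$. For any function $h$ with values in a Euclidean space and any reals $c_t$, it follows that
\begin{equation}\label{eq:var}
\E\Big\|\sum_tc_t\{h(\zeta_t)-\E h(\zeta)\}\Big\|^2\le A\sup\|h\|^2\sum_tc_t^2 .
\end{equation}

Since $\Xi\le1$, we may assume $\delta\le1/4$. Set $K=1/\delta$, $\tau=\lceil J\delta^{-4}\rceil$ and $N=\lfloor n/\tau\rfloor$. As $n=\delta^{-8}J\log J$, we have $\tau/n\le3\delta^4$ and $N\ge\delta^{-4}(\log J)/4$. As $\alpha$ is nonincreasing and summable, $\sqrt J\alpha(\tau)\le C\sqrt J/\tau\le C\delta^4$. Take $N$ consecutive blocks $I_1,\dots,I_N\subset\cT_0$ of length $\tau$, and let $G_b=\tau^{-1}\sum_{t\in I_b}\zeta_t\zeta_t^\top$.

The sample Gram matrix need not be comparable to its expectation. We shall construct a smaller nonrandom matrix $\Sigma$ that nearly dominates the truncated risk and is nearly dominated by the sample Gram matrix.

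\medskip\noindent
\emph{Step 1: construction of $\Sigma$.} For $\Sigma\succ0$, let $\Phi_b(\Sigma)=K\Sigma-K^2\Sigma(K\Sigma+G_b)^{-1}\Sigma$. Equivalently,
\[
v^\top\Phi_b(\Sigma)v=\min_{v'}\{(v-v')^\top G_b(v-v')+Kv'^\top\Sigma v'\}.
\]
Thus $0\preceq\Phi_b\preceq G_b$ and $\Phi_b\preceq K\Sigma$. Fix $\eta>0$. The map $\Sigma\mapsto\eta I+N^{-1}\sum_b\E\Phi_b(\Sigma)$ is continuous by dominated convergence. It sends the compact convex set $\{\Sigma:\eta I\preceq\Sigma\preceq\eta I+\E\zeta\zeta^\top\}$ into itself. By Brouwer's theorem it has a fixed point $\Sigma$, which is a block analogue of the scatter matrices of \citet{Maronna}. Put $\chi_t=\Sigma^{-1/2}\zeta_t$, $\chi=\Sigma^{-1/2}\zeta$ and $W_b=\Sigma^{-1/2}\Phi_b(\Sigma)\Sigma^{-1/2}$. Then
\begin{equation}\label{eq:W}
0\preceq W_b\preceq KI,\qquad\frac1N\sum_b\E W_b=I-\eta\Sigma^{-1}\preceq I .
\end{equation}
No constant below depends on $\eta$.

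\medskip\noindent
\emph{Step 2: $\Sigma$ bounds the truncated risk.} For a bounded real function $\psi$, let
\[
\mu_b=\frac1\tau\sum_{t\in I_b}\psi(\chi_t)\chi_t,\qquad\mu=\E\psi(\chi)\chi,\qquad V=\frac1N\sum_b\E\|\mu_b-\mu\|^2 .
\]
Apply $r^2\ge2\psi r-\psi^2$ to $r=(v-v')^\top\chi_t$ in the variational formula for $W_b$, and minimize over $v'$. This gives
\[
v^\top W_bv\ge2v^\top\mu_b-\frac1\tau\sum_{t\in I_b}\psi(\chi_t)^2-\frac{\|\mu_b\|^2}K .
\]
Taking expectations, averaging over $b$ and using \eqref{eq:W}, we obtain for every $v$
\begin{equation}\label{eq:dual}
\|v\|^2\ge2v^\top\mu-\E\psi(\chi)^2-(\|\mu\|^2+V)/K .
\end{equation}
Since $K\ge2$, the choice $v=\mu$ yields
\begin{equation}\label{eq:mu}
\|\mu\|^2\le2\E\psi(\chi)^2+V .
\end{equation}

We first bound $p=\Pr(\|\chi\|^2>\tau)$. Let $\Theta=\E[\chi\chi^\top\|\chi\|^{-2}\ind\{\|\chi\|^2>\tau\}]$, which has trace $p$. Let $\psi_1,\dots,\psi_J$ be the coordinates of $\sqrt\tau\,\chi\|\chi\|^{-2}\ind\{\|\chi\|^2>\tau\}$. Their vectors $\mu$ are the columns of $\sqrt\tau\,\Theta$, and $\sum_i\psi_i^2\le1$. The matrix with columns $\psi_i(\chi)\chi$ has squared Frobenius norm at most $\tau$, so by \eqref{eq:var} their values of $V$ sum to at most $A$. Summing \eqref{eq:mu} over $i$ gives $\tau\|\Theta\|_F^2\le2+A$. Therefore
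\begin{equation}\label{eq:p}
p\le\sqrt J\,\|\Theta\|_F\le C\sqrt{J/\tau}\le C\delta^2 .
\end{equation}

Next fix $v$ and take $\psi(\chi)=\clip_1(v^\top\chi)\ind\{\|\chi\|^2\le\tau\}$. Then $V\le A$ by \eqref{eq:var}, and $\|\mu\|^2\le2+A$ by \eqref{eq:mu}. Moreover, $2v^\top\mu-\E\psi(\chi)^2\ge\E\min\{(v^\top\chi)^2,1\}-p$. We insert these bounds into \eqref{eq:dual} and return to the original coordinates to get
\begin{equation}\label{eq:trunc}
\E\min\{(v^\top\zeta)^2,1\}\le v^\top\Sigma v+C\delta\qquad\text{for all }v.
\end{equation}

\medskip\noindent
\emph{Step 3: the sample Gram matrix bounds $\Sigma$.} We use the matrix multiplicative weights potential \citep{AK}, with a time gap to exploit mixing as in \citet{AD}. Let $Y_b$ be $(\E W_b-W_b)/K$ with one zero row and column appended. It has mean zero, operator norm at most one and Frobenius norm at most $\sqrt J$. Let $Z_b$ be the sum of the $Y_{b'}$ with $b'<b$ and $b'\equiv b \pmod 2$. With $\kappa=\delta^2$, put $P_b=e^{\kappa Z_b}/\tr e^{\kappa Z_b}$. The Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ and the bound $e^{\kappa Y_b}\preceq(1+\kappa^2)I+\kappa Y_b$ give
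\[
\log\tr e^{\kappa(Z_b+Y_b)}\le\log\tr e^{\kappa Z_b}+\kappa\tr(P_bY_b)+\kappa^2 .
\]
The data in $P_b$ and $Y_b$ are separated by a full block, and $\|P_b\|_F\le1$. Hence \eqref{eq:DP} gives $\E\tr(P_bY_b)\le10\sqrt J\alpha(\tau)$.

Let $\rho_0=\lambda_{\max}(KN^{-1}\sum_bY_b)$, which is nonnegative because of the appended zero. Telescope over each parity, use $\kappa\lambda_{\max}(Z)\le\log\tr e^{\kappa Z}$, and add the two bounds. This gives
\[
\E\rho_0\le K\Big\{\frac{2\log(J+1)}{\kappa N}+\kappa+10\sqrt J\alpha(\tau)\Big\}\le C\delta .
\]
By \eqref{eq:W} and $\Phi_b\preceq G_b$, we have $N^{-1}\sum_bG_b+\eta I\succeq(1-\rho_0)\Sigma$. The blocks omit fewer than $\tau$ periods, so
\begin{equation}\label{eq:lower}
\ell(0,v)+\eta\|v\|^2\ge(1-\rho_0-\tau/n)\,v^\top\Sigma v\qquad\text{for all }v.
\end{equation}

\medskip\noindent
\emph{Step 4: the factors.} Define
\[
\rho_1=\Big\|\frac1n\sum_{t\in\cT_0}f_t\chi_t^\top\ind\{\|\chi_t\|^2\le\tau\}\Big\|_F,\qquad
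\rho_2=\Big(\frac1n\sum_{t\in\cT_0}\|f_t\|^2\ind\{\|\chi_t\|^2>\tau\}\Big)^{1/2}.
\]
The sum in $\rho_1$ has mean zero, because $\sum_tf_t=0$ and the $\chi_t$ have a common law. Thus $\E\rho_1^2\le AF\tau/n$ by \eqref{eq:var}. Also $\E\rho_2^2\le Fp$. With \eqref{eq:p}, the variable $\rho=\rho_0+\rho_1+\rho_2+\tau/n$ satisfies $\E\rho\le C\delta$.

Split the cross term in $\ell(a,v)$ according to whether $\|\chi_t\|^2\le\tau$. The Cauchy--Schwarz inequality gives
\begin{align*}
\ell(a,v)&\ge\|a\|^2+\ell(0,v)-2\rho_1\|a\|(v^\top\Sigma v)^{1/2}-2\rho_2\|a\|\,\ell(0,v)^{1/2}\\
&\ge(1-\rho_1-\rho_2)\|a\|^2+(1-\rho_2)\ell(0,v)-\rho_1v^\top\Sigma v .
\end{align*}
If $\rho\le1$, then \eqref{eq:lower} yields $\ell(a,v)+\eta\|v\|^2\ge(1-\rho)(\|a\|^2+v^\top\Sigma v)$, and hence
\[
\min\{\|a\|^2+v^\top\Sigma v,1\}\le\ell(a,v)+\eta\|v\|^2+\rho .
\]
This is trivially true if $\rho>1$. Combining it with \eqref{eq:trunc} gives
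\[
\E\sup_{a,v}\Big[\E\min\{\|a\|^2+(v^\top\zeta)^2,1\}-\ell(a,v)-\eta\|v\|^2\Big]\le C\delta .
\]
The claim follows by monotone convergence as $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof in case (b)]
Let $K=1/\delta$. For a constant $c$, the sequence $r_t=a^\top f_t+c$ is linear in $\lambda_t$ and has mean square $s=\|a\|^2+c^2$ over $\cT_0$. Its mean fourth power is therefore at most $Cs^2$. We apply $\min(r^2,K)\ge r^2-r^4/K$, after dividing $r_t$ by $\sqrt s$ if $s>1$, and obtain
\[
\min(s,1)\le\frac1n\sum_{t\in\cT_0}\min(r_t^2,K)+\frac CK .
\]
Substitute $c=v^\top\zeta$ and take expectations. Since $\min(r^2,K)=\int_0^K\ind\{|r|>\sqrt x\}\,dx$, we get $\Xi\le C/K+2KD$, where
\[
D=\sup_H\Big|\frac1n\sum_{t\in\cT_0}\big[\ind\{(f_t,\zeta_t)\in H\}-\Pr\{(f_t,\zeta_t)\in H\}\big]\Big|
\]
and $H$ ranges over open half-spaces.

Split $\cT_0$ into residue classes modulo $\tau$. By the coupling lemma of \citet{Berbee}, the variables in one class can be replaced by independent variables with the same marginals, each differing from the original with probability at most $\beta(\tau)$. For $k$ independent variables and a class of sets of VC dimension $d$, the expected supremum of the absolute centered count is at most $C\sqrt{dk}$. This is Theorem~8.3.23 of \citet{Vershynin}, whose proof by symmetrization and chaining does not use identical distributions. Here $d\le J+F$. Summing over the classes gives $\E D\le C\sqrt{\tau J/n}+\beta(\tau)$ for every $\tau$. Thus $\E D\le C\delta^2$ and $\E\Xi\le C\delta$.
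\end{proof}

\noindent
\emph{Part (i).} For $w\in\cH$, put $a=\Gamma^\top\Pi^\top w$, so that $L_{T_0}(w)=\ell(a,w)$. For each constant $c$, the expression $w^\top\Pi\lambda_t+c$ is linear in $\lambda_t$. By Condition~\ref{c:factor}, its mean square over $\cT_1$ lies between $1-\gamma$ and $1+\gamma$ times $\|a\|^2+(w^\top\Pi\bar\lambda+c)^2$. Integrate $c$ against the common law of $w^\top\varepsilon_t$. The lower bound gives $(1-\gamma)\xi_{T_0}\le\xi_{T_1}$. The upper bound and the concavity of $\min(\cdot,B)$ give
\[
R^B_{T_1}(w)\le(1+\gamma)\E\min\{\|a\|^2+(w^\top\zeta)^2,B\}\le(1+\gamma)\{L_{T_0}(w)+B\Xi\}.
\]
The last step applies the definition of $\Xi$ to $(a,w)/\sqrt B$, and it holds for all $w$ simultaneously. Take $w=\wh w$, and use $\E L_{T_0}(\wh w)\le\xi_{T_0}$ and Lemma~\ref{lem:1}.

\medskip\noindent
\emph{Part (ii).} Treating the cases $|u_t|\le M$ and $|u_t|>M$ separately shows that
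\[
\{u_t-\clip_M(w^\top x_t)\}^2\le\min\{(w^\top e_t)^2,4M^2\}+4u_t^4/M^2 .
\]
By Condition~\ref{c:mom} and Jensen's inequality, $T_1^{-1}\sum_{t\in\cT_1}\E u_t^4\le C$. Part (i) with $B=4M^2$ gives the first claim. The law of $(\wh w,e_t)$ is within total variation distance $\beta(t)$ of the product of its marginals. Passing from the product law to the joint law therefore changes the expectation of the truncated term by at most $4M^2\beta(t)$, which gives the second claim.

\medskip\noindent
\emph{Part (iii).} Use the setup of Appendix~\ref{app:1}. Let $k=\min(m,T_0)$ and $D^2=\sigma^2T_0/k$. Let $i_t$ be i.i.d., equal to each of $1,\dots,k$ with probability $1/T_0$ and to $0$ otherwise. For $\omega\in\{\pm1\}^k$ and $\omega_0=0$, set
\[
z_{j,t}=c^{-1}Ds_t\ind\{i_t=j\},\qquad y_{0,t}=\sigma n_t+Ds_t\omega_{i_t}.
\]
The fourth moments are bounded because $D^4k/T_0\le3$. The choice $\theta=c\omega$, padded with zeros, shows that $\xi_{T_1}=\sigma^2$.

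Now draw $\omega$ uniformly. A given index $j$ is absent from $\cT_0$ with probability $(1-1/T_0)^{T_0}\ge1/4$, and the observed data then do not involve $\omega_j$. The average of $\E(\MSPE)$ over $\omega$ is thus at least $\sigma^2+\frac14D^2k/T_0=\frac54\sigma^2$, and some $\omega$ satisfies \eqref{eq:barrier}. \qed

\section{Proof of Theorem~\ref{th:4}}\label{app:4}

The next lemma is the usual one-step inequality for the Vovk--Azoury--Warmuth forecaster, stated for blocks and with a constraint.

\begin{lemma}\label{lem:2}
Let $Q$ be a quadratic function with Hessian $2A\succ0$, and let all minima be over one closed convex set. If $\wh v$ minimizes $Q(v)+\|\wt U-Xv\|^2$ and $h=\lambda_{\max}\{X(A+X^\top X)^{-1}X^\top\}$, then for every $U$,
\[
\|U-X\wh v\|^2\le\min_v\{Q(v)+\|U-Xv\|^2\}-\min_vQ(v)+h\|U-\wt U\|^2 .
\]
\end{lemma}

\begin{proof}
Let $v$ be feasible and put $q=v-\wh v$. By the first-order condition, the criterion at $v$ exceeds its value at $\wh v$ by at least $q^\top(A+X^\top X)q$. Replacing $\wt U$ by $U$ gives
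\[
Q(v)+\|U-Xv\|^2-Q(\wh v)-\|U-X\wh v\|^2\ge q^\top(A+X^\top X)q-2(U-\wt U)^\top Xq .
\]
The right side is at least $-h\|U-\wt U\|^2$, and $Q(\wh v)\ge\min Q$.
\end{proof}

\noindent
\emph{Part (i).} Divide the last $NT_1$ periods of $\cT_0\cup\cT_1$ into $N$ consecutive blocks. Let $U_k\in\R^{T_1}$ and $X_k\in\R^{T_1\times J}$ stack $u_t$ and $x_t^\top$ over block $k$. Put
\[
Q_k(w)=\eta\|w\|^2+\sum_{i\le k}\|U_i-X_iw\|^2,\qquad A_k=\eta I+\sum_{i\le k}X_i^\top X_i,
\]
and $h_k=\lambda_{\max}(X_kA_k^{-1}X_k^\top)\le1$. Let $v_k$ minimize $Q_{k-1}(w)+\|X_kw\|^2$ on $\cH$. By stationarity, $\|U_k-X_kv_k\|^2$ has the law of $T_1L_{T_1}(w^{(k-1)})$. Convexity and Lemma~\ref{lem:2} with $\wt U=0$ therefore give
\[
NT_1\,\E L_{T_1}(\bar w)\le\E\min_\cH Q_N+\sum_{k=1}^N\E h_k\|U_k\|^2 .
\]
We have $\E\min Q_N\le NT_1\xi_{T_1}+\eta C_H^2J$. Condition~\ref{c:mom} gives $\E\|U_k\|^4\le CT_1^2$ and $\E\|X_k\|_F^4\le CJ^2T_1^2$. Let $\nu=(J^{-1}\sum_k\E h_k^2)^{1/2}$. By the Cauchy--Schwarz inequality,
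\begin{equation}\label{eq:nu}
\E L_{T_1}(\bar w)\le\xi_{T_1}+C(1+\nu)\sqrt{J/N}.
\end{equation}

The usual determinant argument bounds $\nu^2$ by a multiple of $\log T_0$. To obtain $\log J$, we weight each block by $h_k$. Let $B_k=\eta I+\sum_{i\le k}h_iX_i^\top X_i$. Since $B_{k-1}\preceq A_k$,
\[
\frac{\det B_k}{\det B_{k-1}}=\det(I+h_kX_kB_{k-1}^{-1}X_k^\top)\ge1+h_k^2\ge e^{h_k^2/2}.
\]
The inequality $\det B_N\le(J^{-1}\tr B_N)^J$, followed by the Jensen and Cauchy--Schwarz inequalities, yields
\[
\frac{\nu^2}2\le\log\Big(1+\frac{\sum_k\E h_k\|X_k\|_F^2}{\eta J}\Big)\le\log\Big(1+\frac{CT_1\sqrt{NJ}\,\nu}{\eta}\Big)=\log(1+CJ\nu)\le\log(1+CJ)+\nu .
\]
Hence $\nu\le C\sqrt{\log J}$. As $N\ge T_0/T_1$, the claim follows from \eqref{eq:nu}.

\medskip\noindent
\emph{Part (ii).} We embed in a stationary panel many binary searches, of the kind used for mistake bounds by \citet{Littlestone}. Use the setup of Appendix~\ref{app:1}. We first construct a number $Q\ge J\log J/C$, vectors $v_1,\dots,v_Q\in[-1/c,1/c]^m$ and a vector $\theta$. The vectors are functions of independent uniform signs $\omega_1,\dots,\omega_Q$ and have three properties:
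\begin{enumerate}
\item[(P1)] $v_q$ depends only on $\omega_1,\dots,\omega_{q-1}$;
\item[(P2)] $|\theta^\top v_q-\omega_q|\le1/3$ for all $q$;
\item[(P3)] $\theta\in[-c,c]^m$ with probability at least $8/9$.
\end{enumerate}
If $m<512$, take $Q=1$, $v_1=(1/c,0,\dots,0)$ and $\theta=(c\omega_1,0,\dots,0)$.

Otherwise, let $d$ be the largest power of two with $2d\le m$. Put $L=\lfloor\frac18\log_2d\rfloor\ge1$ and $Q=dL$. Identify $q$ with a pair $(k,l)$, $k\le d$, $l\le L$, in lexicographic order. Let $H_1,\dots,H_d\in\{\pm1\}^d$ be the orthogonal rows of a Hadamard matrix, let $\iota\in\R^d$ be the vector of ones, and put $\vartheta_k=\sum_{l\le L}4^{-l}\omega_{k,l}$. Padding with zeros, define
\[
\theta=c\Big(d^{-3/4}\sum_{k\le d}\vartheta_kH_k,\ \iota\Big),\qquad
v_{k,l}=\frac{4^l}c\Big(d^{-1/4}H_k,\ -\frac{\iota}{d}\sum_{i<l}4^{-i}\omega_{k,i}\Big).
\]
The entries of $v_{k,l}$ are bounded by $1/c$ because $4^L\le d^{1/4}$, and (P1) is clear. We have $\theta^\top v_{k,l}=\omega_{k,l}+\sum_{i>l}4^{l-i}\omega_{k,i}$, which gives (P2). The $\vartheta_k$ are independent, centered and bounded by $1/3$. By Hoeffding's inequality, $\Pr(\|\theta\|_\infty>c)\le2d\exp(-9\sqrt d/2)\le1/9$, which is (P3).

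Let $Q'=\min(Q,\lfloor T/T_1\rfloor)$. Form a cycle of length $2T$ that consists of stages $1,\dots,Q'$, each lasting $T_1$ periods, followed by at least $T$ idle periods. Repeat the cycle with an independent uniform phase. The fraction of active periods is
\[
\pi=\frac{Q'T_1}{2T}\ge\frac14\min\Big(1,\frac{QT_1}{T_0}\Big)\ge\frac{\sigma^4}C .
\]
Put $D=\sigma/\sqrt\pi$. In stage $q$, let $z_t=Ds_tv_q$ and $y_{0,t}=\sigma n_t+Ds_t\omega_q$. In idle periods, let $z_t=0$ and $y_{0,t}=\sigma n_t$.

For each $\omega$ this panel is strictly stationary with mean zero, and its fourth moments are bounded because $\pi D^4\le C$. Equal weights show that $\sigma^2\le\xi_{T_1}\le2\sigma^2$. By (P2), $\xi_{T_1}\le\frac{10}9\sigma^2$ whenever $\theta\in[-c,c]^m$. By (P3), the average of $\xi_{T_1}$ over $\omega$ is at most $\frac{11}9\sigma^2$.

Fix $t\in\cT_1$. With probability $\pi t/T_1$, period $t$ lies in a stage $q$ that began at time $1$ or later. That stage lasts at least until time $T_1$, and the sample contains no active period of another cycle. The observed data then involve only $v_1,\dots,v_q$ and $\omega_1,\dots,\omega_{q-1}$. By (P1), given the phase and $s_t$, they are independent of $(\omega_q,n_t)$. The conditional mean squared error at $t$, averaged over $\omega$, is thus at least $\sigma^2+D^2$. For all other phases it is at least $\sigma^2$. Averaging over $t$, the mean of $\E(\MSPE)$ over $\omega$ is at least $\sigma^2+\pi D^2/2=\frac32\sigma^2$. Some $\omega$ therefore has $\E(\MSPE)\ge\frac{27}{22}\xi_{T_1}$. \qed

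\section{Proof of Theorem~\ref{th:5}}

Divide the last $NT_1$ pretreatment periods into $N$ blocks. Define $U_k$, $X_k$, $Q_k$, $A_k$ and $h_k$ as in Appendix~\ref{app:4}, with $\eta=1$, a column of ones appended to $X_k$, and no penalty on the intercept. Then $A_k\succ0$ for $k\ge1$. Let every entry of $\wt U_k$ equal the last entry of $U_{k-1}$.

Adding one vector to all the $e_t$ changes the fitted intercept but not the prediction errors. These errors are therefore functions of the increments of $e_t$. By Condition~\ref{c:inc}, the posttreatment errors of the fit with window $(k-1)T_1$ have the same law as the errors on block $k$ of the minimizer of $Q_{k-1}(v)+\|\wt U_k-X_kv\|^2$. Convexity and Lemma~\ref{lem:2} give
\begin{equation}\label{eq:int}
(N-1)T_1\,\E(\MSPE)\le T_0\wt\xi_{T_0}+C_H^2J+\sum_{k=2}^N\E h_k\|U_k-\wt U_k\|^2 .
\end{equation}

We have $\det A_{k-1}/\det A_k=\det(I-X_kA_k^{-1}X_k^\top)\le e^{-h_k}$. Also $\det A_k=kT_1\det(I+D_k)$, where $D_k$ is the centered sum-of-squares matrix of $x_t$ over the first $k$ blocks. Condition~\ref{c:inc} gives $\E\tr D_N\le CJT_0^3$. Hence
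\[
\sum_{k=2}^N\E h_k^2\le\E\log\frac{\det A_N}{\det A_1}\le\log N+J\log(1+CT_0^3)=O(J\log T_0).
\]
Since $T_1$ is fixed, $\E\|U_k-\wt U_k\|^4=O(1)$. By the Cauchy--Schwarz inequality, the last sum in \eqref{eq:int} is $O(\sqrt{T_0J\log T_0})$. Dividing by $(N-1)T_1\ge T_0-2T_1$ and using $J\le T_0$ completes the proof. \qed

\end{document}
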